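\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{A short proof that modular students\\generalize compositionally}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that recovers the modules behind a family of tasks can solve combinations of them that it has never seen.
\citet{schug} proved that linear hypernetworks have this ability: under compositional and connected task support, a student that fits $d+1$ random tasks from each $d$-dimensional task family almost surely fits every task.
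We give a short, self-contained proof of their theorem.
It rests on one observation: $d$ tasks leave only finitely many candidate solutions, and one more task eliminates all the wrong ones.
The same argument covers finite samples and the full task distribution, for ReLU and for smooth activation functions.
It also shows that $M+K$ tasks are enough for $M$ modules and $K$ task families.
\end{abstract}

\section{Introduction}

A few modules can be combined in exponentially many ways, and a learner only ever meets a small fraction of the combinations.
When does success on this fraction force success on the rest?
\citet{schug} answered the question for a teacher and a student that are both linear hypernetworks \citep{ha}.
The obstacle is that a task determines the hidden neurons of the teacher only up to order and sign.
A student might therefore match its neurons to those of the teacher differently on each training task, and then fail when tasks are mixed.
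Their main theorem says that, under natural conditions, the matching has to be the same throughout.

The original proof establishes this consistency twice.
A pigeonhole argument handles zero loss on the whole task distribution.
For finitely many tasks, a considerably longer argument studies the linear dependence among the samples and transports null sets between a sphere and a product of spheres.
Here we show that neither argument is needed if the last sample of each family is set aside as a test.
Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We prove both parts of the main theorem of \citet[Theorem~1, formally Theorem~9]{schug} under its original hypotheses. Consistency of the matching comes from a counting argument of a few lines (Lemma~\ref{lem:spare}).
\item We prove the single-task identification that the argument needs (Lemma~\ref{lem:single}), so that no result on neural networks is assumed. This includes the smooth activation functions, for which the original proof of the main theorem is not written out.
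\item We observe that the proof needs fewer training tasks than the original statement asks for (Corollary~\ref{cor:fewer}).
\end{itemize}

\section{Methods}

We adopt the model of \citet{schug}.

\paragraph{Compositionality.}
There are $M$ modules $\Theta^{(1)},\dots,\Theta^{(M)}\in\R^{h\times n}$.
A task is a vector $z\in\R^M$, and it selects the weight matrix $W(z)=\sum_m z_m\Theta^{(m)}$.
We treat the rows of a weight matrix as vectors $w_i\in\R^n$, and write $\Theta_i\in\R^{n\times M}$ for the matrix that sends $z$ to the $i$-th row of $W(z)$.

\paragraph{Architecture.}
Given a readout $a\in\R^h$ shared by all tasks, the network for task $z$ computes
\[
f(x;z)=a^\top\psi\big(W(z)x\big),\qquad x\in\R^n .
\]
The activation $\psi$ acts entrywise.
It is either the ReLU, or it is \emph{smooth}, by which we mean that $\psi\in C^\infty$ and that $\psi^{(r)}(0)\neq0$ for infinitely many even $r$ and infinitely many odd $r$.

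\section{Theory}

\subsection{Multi-task teacher-student setup}

The teacher has parameters $(\Theta,a)$.
The student has the same architecture, and its quantities carry a hat.
It does not see $z$, but chooses a code $\hat z$ of its own for each task and incurs the loss
\[
L(\hat z;z)=\tfrac12\,\mathbb{E}_{x\sim\cP_x}\big[(\hat f(x;\hat z)-f(x;z))^2\big].
\]
The student \emph{fits} $z$ if $\min_{\hat z}L(\hat z;z)=0$, that is, if some code has zero loss.
We always take $\cP_x$ to have full support.
By continuity, zero loss then means that $\hat f(\cdot\,;\hat z)=f(\cdot\,;z)$ on all of $\R^n$.
The student \emph{generalizes compositionally} if it fits every $z\in\R^M$.

\subsection{Identification \& compositional generalization}

A small example shows the mechanism.
Take the ReLU, $M=h=2$, $a=\hat a=(1,1)^\top$, and a basis $p,q,r,s$ of $\R^4$.
Let the teacher modules have rows $(p,q)$ and $(r,s)$.
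The two tasks $(1,0)$ and $(0,1)$ reveal the sets $\{p,q\}$ and $\{r,s\}$, but not how to pair them up.
Indeed, the student with modules $(p,q)$ and $(s,r)$ fits both.
Now present a third task $z=(\alpha,\beta)$.
The odd part of the teacher function is $\frac12(\alpha(p+q)+\beta(r+s))^\top x$, so this student must choose $\hat z=z$.
Its neurons are then $\alpha p+\beta s$ and $\alpha q+\beta r$, while those of the teacher are $\alpha p+\beta r$ and $\alpha q+\beta s$.
The wrong pairing survives only if $\alpha\beta=0$, and so a random third task exposes it.

In general, the support of the task distribution $\cP_z$ contains \emph{task families} $Z_1,\dots,Z_K\subseteq\R^M$.
Family $k$ uses a set of modules $S_k\subseteq\{1,\dots,M\}$, in the sense that
\[
V_k:=\spn Z_k=\spn\{e_m: m\in S_k\},
\]
where $e_1,\dots,e_M$ is the standard basis. Put $d_k=\dim V_k$.

\begin{definition}[Compositional support]
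The support is \emph{compositional} if every module belongs to some $S_k$, or equivalently if $V_1+\dots+V_K=\R^M$.
\end{definition}

\begin{definition}[Connected support]
The support is \emph{connected} if the graph on $\{1,\dots,K\}$ that joins $k$ and $l$ whenever $S_k\cap S_l\neq\emptyset$ is connected.
\end{definition}

The formal statement of the following theorem and its complete proof are in Appendices~\ref{app:single} and~\ref{app:main}.

\begin{theorem}[Compositional generalization, informal; \citealp{schug}]\label{th:informal}
Let the teacher be non-degenerate, let the student have the same dimensions, and let $\cP_z$ have compositional and connected support, with a density for the direction of $z$ in each family.
Then zero expected loss on $\cP_z$ implies compositional generalization.
Almost surely, so does zero loss on $d_k+1$ i.i.d.\ tasks from each family $Z_k$.
In both cases the student modules are a linear transformation of the teacher modules, up to reordering and rescaling neurons.
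\end{theorem}

The proof follows the example.
A fitted task $z$ gives $\hat W(\hat z)=G_zW(z)$ for some $G_z$ in a \emph{finite} set of signed permutation matrices.
It also reveals $\sum_i a_iw_i$, which forces $\hat z=Fz$ for a fixed matrix $F$.
Hence, once $d_k$ tasks of family $k$ have been drawn, there are only finitely many possibilities for the linear map $z\mapsto\hat W(Fz)$ on $V_k$, and we can list them without knowing the student.
A map on this list that is not of the form $z\mapsto GW(z)$ agrees with each map of that form only on a proper subspace.
The last task avoids these finitely many subspaces, so a single $G$ works on all of $V_k$.
Finally, families that share a module share their $G$.

\section{Related work \& Discussion}

Theorem~\ref{th:informal} is due to \citet{schug}, and theirs is the only earlier proof that we know of.
We keep three of their ideas: starting from a single task, using $\sum_i a_iw_i$ to show that the codes are linear, and gluing families along shared modules.
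What changes is the central step of making the matching constant within a family.
Lemma~\ref{lem:spare} replaces their pigeonhole argument, their Lemma~10, and the passage from that lemma to sampled tasks.
The statement about expected loss becomes an immediate consequence of the one about samples.
Compositional support goes back to \citet{wiedemer}, and \citet{redhardt} later showed that the need for connected support does not depend on the architecture of the student.

Our single-task lemma is not new, and we prove it to keep the argument self-contained.
For the ReLU it is Theorem~3 of \citet{schug} in normalized form; see \citet{petzka} and \citet{ramakrishnan} for the symmetries of shallow ReLU networks in general.
The standard identity $2\max(t,0)=t+|t|$ shortens its proof by removing the distinction between positively and negatively colinear neurons.
The smooth case, with its proof by differentiation at the origin, follows \citet{simsek}.
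The principle that one generic measurement beyond the dimension resolves a finite ambiguity is familiar from real phase retrieval \citep{balan,fickus} and homomorphic sensing \citep{tsakiris}, and \citet{yao} recover a subspace from permuted samples.
Lemma~\ref{lem:spare} is an elementary instance of that principle.
Our contribution is to notice that it suffices here.

Like the original, our result concerns exact fits with unlimited data per task and a student of the same size as the teacher.
It does not say whether gradient descent finds such a fit.

\appendix

\section{Theoretical result}

For the ReLU, let $\G$ be the set of $h\times h$ signed permutation matrices, and call a matrix \emph{regular} if its rows are nonzero and pairwise non-colinear.
For smooth $\psi$, let $\G$ be the set of permutation matrices, and call a matrix regular if its rows are nonzero and pairwise distinct.
In both cases $\G$ is finite, and for regular $W$ the product $GW$ determines $G\in\G$.
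Absolute values of vectors and matrices are taken entrywise.

For the ReLU we may and do assume that all readout weights of teacher and student are $\pm1$.
To arrange this, replace each pair $(a_i,\Theta_i)$ by $(\sign a_i,\,|a_i|\Theta_i)$, where $\sign0:=1$, and do the same for the student.
This preserves the network functions, the products $a_i\Theta_i$ and $\hat a_j\hat\Theta_j$, and, as the teacher readouts will be nonzero, the regularity of the teacher weights.

\subsection{Single task parameter identification}\label{app:single}

\begin{lemma}[One task]\label{lem:single}
Let $W,\hat W\in\R^{h\times n}$ and let all $a_i$ be nonzero.
If some $G\in\G$ satisfies
\begin{equation}\label{eq:single}
\hat W=GW,\qquad \hat a=|G|a,\qquad \hat W^\top\hat a=W^\top a,
\end{equation}
then $\hat a^\top\psi(\hat Wx)=a^\top\psi(Wx)$ for all $x$.
If $W$ is regular, the converse holds too.
\end{lemma}

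\begin{proof}[Proof for the ReLU]
Use $2\psi(t)=t+|t|$ and compare odd and even parts.
The two networks agree if and only if $\hat W^\top\hat a=W^\top a$ and
\begin{equation}\label{eq:even}
\sum_j\hat a_j\,|\hat w_j^\top x|=\sum_i a_i\,|w_i^\top x|\qquad\text{for all }x.
\end{equation}
The first two equations of \eqref{eq:single} make the left side of \eqref{eq:even} a reordering of the right side, which proves the first claim.

For the converse, fix $i$ and let $J_i$ be the set of $j$ such that $\hat w_j=c_jw_i$ with $c_j\neq0$.
Choose $x_0\perp w_i$ that is not orthogonal to any row of $W$ or $\hat W$ outside the line $\R w_i$.
This is possible because $w_i^\perp$ is not a finite union of proper subspaces.
The function $|w_i^\top x|$ is not differentiable at $x_0$, whereas every term of \eqref{eq:even} that is not a multiple of it is.
So its coefficients on the two sides agree:
\[
\sum_{j\in J_i}\hat a_j|c_j|=a_i\neq0 .
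\]
Thus $J_1,\dots,J_h$ are nonempty disjoint subsets of $\{1,\dots,h\}$, and each is a singleton $J_i=\{j\}$.
Since the readouts are $\pm1$, we get $c_j=\pm1$ and $\hat a_j=a_i$.
The matrix $G$ whose nonzero entries are these $G_{ji}=c_j$ satisfies \eqref{eq:single}.
\end{proof}

\begin{proof}[Proof for smooth $\psi$]
Here \eqref{eq:single} only reorders the neurons, so the first claim is clear.
For the converse, subtract the student from the teacher and collect terms with equal weight vectors.
This shows that $\sum_wc_w\psi(w^\top x)$ is constant in $x$, where $w$ runs over the distinct nonzero rows of $W$ and $\hat W$, and $c_w$ is the net readout of $w$.
Choose $x$ so that the numbers $\beta_w=w^\top x$ are distinct and nonzero.
Replacing $x$ by $tx$ and differentiating $r\ge1$ times at $t=0$ gives $\sum_wc_w\beta_w^r=0$ whenever $\psi^{(r)}(0)\neq0$.

Suppose that some $c_w$ is nonzero, and among such $w$ take one with $|\beta_w|$ largest.
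Let $c'=c_{w'}$ if $\beta_{w'}=-\beta_w$ for some $w'$, and $c'=0$ otherwise.
Divide by $\beta_w^r$ and let $r\to\infty$ through even and through odd values with $\psi^{(r)}(0)\ne0$.
This gives $c_w+c'=c_w-c'=0$, a contradiction.
Hence $\sum_{j\in J_i}\hat a_j=a_i\neq0$ for $J_i=\{j:\hat w_j=w_i\}$.
As before the $J_i$ are singletons, so the student is a reordering of the teacher and \eqref{eq:single} holds.
\end{proof}

\subsection{Compositional generalization}\label{app:main}

Put $A=\sum_ia_i\Theta_i$ and $\hat A=\sum_j\hat a_j\hat\Theta_j$, so that $W(z)^\top a=Az$ and $\hat W(\hat z)^\top\hat a=\hat A\hat z$.
Let $\cP_k$ be $\cP_z$ conditioned on $Z_k$.
The hypotheses are as follows.
\begin{enumerate}[label=(H\arabic*),leftmargin=*]
\item $\cP_x$ has full support, $\hat M=M\le n$ and $\hat h=h$.
\item All $a_i$ are nonzero, $A$ has rank $M$, and every module $\Theta^{(m)}$ is regular.
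\item $\cP_z$ has compositional and connected support, and $\cP_z(\{0\})=0$. For each $k$ we have $\cP_z(Z_k)>0$, and under $\cP_k$ the direction $z/\|z\|$ has a density on the unit sphere of $V_k$.
\end{enumerate}
For the ReLU these are exactly the hypotheses of \citet[Theorem~9]{schug}.
Asking for nonzero rows adds nothing, since a zero row is colinear with any other row, and for $h=1$ it is excluded by the rank of $A$.
For smooth $\psi$, regularity is weaker than non-colinearity.

We say that the student \emph{identifies} the teacher if there are an invertible matrix $F$, a permutation $\sigma$ and signs $\epsilon_j\in\{\pm1\}$ such that
\begin{equation}\label{eq:identify}
\hat f(\cdot\,;Fz)=f(\cdot\,;z)\ \text{ for all }z\in\R^M,
\qquad
\hat a_j\hat\Theta_jF=\epsilon_j\,a_{\sigma(j)}\Theta_{\sigma(j)}\ \text{ for all }j.
\end{equation}
In particular, such a student fits every task.

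\begin{theorem}[Compositional generalization]\label{th:main}
Assume \textup{(H1)--(H3)}.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item For each $k$, draw $d_k+1$ tasks i.i.d.\ from $\cP_k$. Almost surely, every student that fits these tasks identifies the teacher.
\item Every student with $\mathbb{E}_{z\sim\cP_z}[\min_{\hat z}L(\hat z;z)]=0$ identifies the teacher.
\end{enumerate}
\end{theorem}

The density enters only through the following fact:
\begin{equation}\label{eq:null}
\text{a nonzero homogeneous polynomial on $V_k$ vanishes with $\cP_k$-probability zero.}
\end{equation}
Indeed, the zero set is a cone of Lebesgue measure zero in $V_k$, so by polar coordinates it meets the unit sphere in a null set.
The next lemma is the heart of the proof. In it we write $\G W(u)=\{GW(u):G\in\G\}$.

\begin{lemma}[One spare task]\label{lem:spare}
Fix a finite set $B\subset\R^M$ whose span contains $V_k$, and draw $v\sim\cP_k$.
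Almost surely, for all linear maps $T:\R^M\to\R^{h\times n}$ with $T(u)\in\G W(u)$ for every $u\in B$, and for all $G\in\G$,
\[
T(v)=GW(v)\quad\Longrightarrow\quad T(z)=GW(z)\ \text{ for all }z\in V_k .
\]
\end{lemma}

\begin{proof}
The values of $T$ on $B$ determine it on $V_k$.
So, as $T$ and $G$ vary, the restriction of $T-GW$ to $V_k$ ranges over a list of at most $(\#\G)^{\#B+1}$ linear maps, and this list does not depend on $v$.
By \eqref{eq:null}, almost surely no nonzero map on the list vanishes at $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(a) Let $B_k$ consist of the first $d_k$ tasks drawn from $\cP_k$, and let $v_k$ be the last one.
The following hold almost surely for all $k$.
\begin{itemize}[leftmargin=*]
\item $B_k$ is a basis of $V_k$. By \eqref{eq:null}, each of its members avoids the span of the earlier ones.
\item The conclusion of Lemma~\ref{lem:spare} holds for $B_k$ and $v_k$. To see this, condition on $B_k$.
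\item $W(z)$ is regular for every sampled $z$. Regularity asks that $\|w_i\|^2$ and, for $i\ne j$, $\|w_i\|^2\|w_j\|^2-(w_i^\top w_j)^2$ be nonzero; for smooth $\psi$ the latter is replaced by $\|w_i-w_j\|^2$. These are homogeneous polynomials in $z$. By (H2) they are nonzero at $e_m\in V_k$ for $m\in S_k$, so \eqref{eq:null} applies.
\end{itemize}
None of these events involves the student.
Fix a sample for which they all hold, any student that fits it, and a zero-loss code $\hat z$ for each sampled task $z$.
Lemma~\ref{lem:single} provides $G_z\in\G$ with
\begin{equation}\label{eq:task}
\hat W(\hat z)=G_zW(z),\qquad \hat a=|G_z|a,\qquad \hat A\hat z=Az .
\end{equation}

\emph{Step 1: the codes are linear.}
By compositional support, the sample contains a basis of $\R^M$.
Define $F$ by $Fz=\hat z$ on this basis, so that $\hat AF=A$.
Since $A$ is injective and $F$ is square, $F$ is invertible and $\hat A=AF^{-1}$ is injective.
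For every sampled task, $\hat A\hat z=Az=\hat AFz$ therefore gives $\hat z=Fz$.

\emph{Step 2: one matching per family.}
The linear map $T(z)=\hat W(Fz)$ now satisfies $T(z)=G_zW(z)$ on the whole sample.
By Lemma~\ref{lem:spare}, $T=G_{v_k}W$ on $V_k$.

\emph{Step 3: one matching overall.}
If $m\in S_k\cap S_l$, then $G_{v_k}\Theta^{(m)}=T(e_m)=G_{v_l}\Theta^{(m)}$, and so $G_{v_k}=G_{v_l}$ because $\Theta^{(m)}$ is regular.
By connected support, all the $G_{v_k}$ equal one matrix $G$.
Hence $T=GW$ on $V_1+\dots+V_K=\R^M$.

We have shown that \eqref{eq:task} holds for every $z\in\R^M$ with $\hat z=Fz$ and $G_z=G$.
The first claim of Lemma~\ref{lem:single}, which does not require regularity, gives the first half of \eqref{eq:identify}.
For the second half, let $\epsilon_j=G_{j\sigma(j)}$ be the nonzero entry in row $j$ of $G$.
Then \eqref{eq:task} says that $\hat\Theta_jF=\epsilon_j\Theta_{\sigma(j)}$ and $\hat a_j=a_{\sigma(j)}$.

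(b) Such a student fits $\cP_z$-almost every task, and hence $\cP_k$-almost every task for each $k$.
So it almost surely fits the sample of part (a), and therefore identifies the teacher.
\end{proof}

\subsection{Two by-products}

The proof of the main theorem is complete, and nothing below is needed for it.
Our first by-product is that the families can share a single basis.

\begin{corollary}[$M+K$ tasks]\label{cor:fewer}
Assume \textup{(H1)--(H3)}.
Fix a basis $B$ of $\R^M$ such that $W(u)$ is regular for all $u\in B$, and draw one task $v_k\sim\cP_k$ for each $k$.
Almost surely, every student that fits $B\cup\{v_1,\dots,v_K\}$ identifies the teacher.
\end{corollary}

\begin{proof}
Repeat the proof of Theorem~\ref{th:main}(a) with $B$ in place of every $B_k$.
That proof only needs the span of $B_k$ to contain $V_k$ and the weights on $B_k$ to be regular.
\end{proof}

One may take $B=\{e_1,\dots,e_M\}$.
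One may also draw $B$ beforehand, one task at a time, each from a family that is not yet contained in the span of the earlier tasks.
Compositional and connected support imply $\sum_kd_k\ge M+K-1$, so this saves at least $K-1$ of the $\sum_k(d_k+1)$ tasks.
For a chain of five two-module families on six modules, it uses $11$ tasks instead of $15$.

\citet[Theorem~2 and Appendix~A.2]{schug} also show that a student that already fits almost every task identifies the teacher under a weaker assumption than (H2).
For $\hat h=h$, this too follows quickly from Lemma~\ref{lem:single}, by their pigeonhole argument.

\begin{proposition}[Linear identification]
Assume \textup{(H1)}, that all $a_i$ are nonzero, that some linear combination of the $\Theta_i$ has rank $M$, and that $W(z)$ is regular for some $z$.
A student that fits Lebesgue-almost every task identifies the teacher.
\end{proposition}

\begin{proof}
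For each $G\in\G$ with $\hat a=|G|a$, the tasks $z$ for which \eqref{eq:task} has a solution $\hat z$ with $G_z=G$ form a linear subspace.
The polynomials that express regularity are nonzero, so almost every $W(z)$ is regular.
By Lemma~\ref{lem:single}, these finitely many subspaces therefore cover almost every $z$, and one of them must be $\R^M$.
For the corresponding $G$, choose solutions on a basis and extend them linearly to $\hat z=Fz$.
If $Fz=0$, then $W(z)=0$, and the rank assumption gives $z=0$.
So $F$ is invertible, and \eqref{eq:identify} follows as in the proof of Theorem~\ref{th:main}(a).
\end{proof}

\end{document}
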